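\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sa}{\mathbb S}
\newcommand{\Id}{\mathbb I}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cov}{\mathsf N}
\newcommand{\emp}{\mathrm{emp}}
\DeclareMathOperator{\tr}{tr}

\title{Reverse Maximum Likelihood for Schr\"odinger Half Bridges:\\ Euler Samples, Measurable Drifts and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood based solvers for the Schr\"odinger bridge problem repeatedly fit the drift of a time reversed diffusion to simulated paths. Vargas, Thodoroff, Lamacraft and Lawrence gave a consistency theorem for this step with exact samples and Lipschitz drift, and left open the Euler--Maruyama samples that their algorithm uses. We prove a finite sample bound for both kinds of samples. It has universal constants and holds for every measurable drift of linear growth and every initial law with finite variance and entropy. The key is an information inequality showing that nearly Gaussian forward steps force nearly Gaussian backward steps. For $\alpha$-H\"older drifts in dimension $d$, with $N$ paths and step $h$, we show that the minimax squared error is $N^{-2\alpha/(2\alpha+d+2)}+h^\alpha$, up to a power of $\ln N$ in the first term, and that reverse maximum likelihood attains it.
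\end{abstract}

\section{Introduction}

Many experiments record a population at a few instants only, and the motion in between has to be inferred. The Schr\"odinger bridge problem does this by selecting, among processes with the observed marginals, the one closest in relative entropy to a prior diffusion. The iterative proportional maximum likelihood (IPML) algorithm of \cite{vargas} approaches the bridge by repeating one regression: simulate a diffusion, reverse the paths, and fit a drift by maximum likelihood. We call this step reverse-MLE.

Theorem 1 of \cite{vargas} states that reverse-MLE is consistent. It assumes a Lipschitz drift, a differentiable density and a dual drift lying in a compact set. Its proof sends the step size to zero before the number of paths to infinity, and gives no rate. It also requires exact samples, whereas IPML runs on Euler--Maruyama (EM) samples. The authors pose that case as an open question.

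One obstacle to a quantitative theory is that the likelihood is misspecified. Even when the forward steps are Gaussian, the backward steps generally are not. The bounds on this discrepancy that we know of need either a linear drift or control of higher derivatives of the drift. In IPML, however, the drift is the output of the previous regression, and with an exponential kernel or a ReLU network it need not be differentiable. Our contributions are the following.
\begin{itemize}
\item We bound the misspecification by the mean square oscillation of the forward drift plus an entropy increment of the initial law (Theorem \ref{thm:grid}). No derivative of the drift appears, and the constants are absolute.
\item We prove a finite sample inequality for reverse-MLE, and for its Gaussian process (GP) version, with exact or EM samples (Theorem \ref{thm:oracle}). Consistency follows for measurable drifts, with no relation between the number of paths and the step (Corollary \ref{cor:cons}). This answers the question in \cite{vargas}.
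\item We determine the minimax rate for H\"older drifts, jointly in the number of paths and the step, up to logarithms (Theorem \ref{thm:minimax}). We assume neither regularity of the dual drift nor a lower bound on the density.
\end{itemize}

\section{Technical Background}

\subsection{Half Bridges and their Simulation}

A half bridge keeps the drift of the current iterate and restarts it from a prescribed marginal \cite[Observation 1]{vargas}. After rescaling space to make the volatility one, it is the law $\PP$ of
\[
dX_t=b(t,X_t)\,dt+dW_t,\qquad X_0\sim\pi_0,\qquad t\in[0,1],\quad X_t\in\R^d .
\]
Write $H$ for differential entropy. Throughout we assume that
\begin{equation}\label{eq:standing}
b\text{ is Borel},\qquad \sup_{t,x}\frac{|b(t,x)|}{1+|x|}<\infty,\qquad \E|X_0|^2<\infty,\qquad H(X_0)>-\infty .
\end{equation}
Let $h=1/n$ and $t_k=kh$. The interpolated EM scheme is the law $\PP^h$ of
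\[
dX_t=b_k(X_{t_k})\,dt+dW_t\quad (t_k\le t<t_{k+1}),\qquad X_0\sim\pi_0 .
\]
By default $b_k=b(t_k,\cdot)$. Theorems \ref{thm:grid} and \ref{thm:oracle} and Corollary \ref{cor:cons} also allow the step average $b_k=h^{-1}\int_{t_k}^{t_{k+1}}b(t,\cdot)\,dt$.

The data are the grid values of $N$ independent paths $X^1,\dots,X^N$ with law $\Sa$, where $\Sa=\PP$ or $\Sa=\PP^h$. We denote the forward drift under $\Sa$ by $a_t$. Expectations are under $\Sa$ unless marked otherwise. We write $\|g\|^2=\E\int_0^1|g_t|^2dt$ for a process and $\|Y\|_q=(\E|Y|^q)^{1/q}$ for a random vector. The letter $Z$ denotes an independent $\cN(0,\Id)$ vector.

\subsection{Time Reversal of Diffusions}

\begin{lemma}[\cite{follmer,ccgl}]\label{lem:rev}
Under $\PP$ the process $s\mapsto X_{1-s}$ is a diffusion with unit volatility and drift $u(1-s,\cdot)$, where
\[
u(t,x)=-b(t,x)+\nabla\ln p_t(x),\qquad \E_\PP\int_0^1|u(t,X_t)|^2dt<\infty .
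\]
Here $p_t$ is the density of $X_t$, differentiated in the weak sense.
\end{lemma}

The cited theorem requires finite entropy relative to a reversible diffusion, which \eqref{eq:standing} supplies (Appendix \ref{app:tools}). We call $u$ the dual drift; its sign is opposite to the convention of \cite{vargas}. Inside $\|\cdot\|$, the letters $u$ and $b$ stand for $u(t,X_t)$ and $b(t,X_t)$.

\subsection{The Reverse Likelihood and its Loss}

Reverse-MLE models $X_{t_k}$ given $X_{t_{k+1}}=y$ as $\cN(y+hf(t_{k+1},y),h\Id)$. Maximising this likelihood is the same as minimising
\[
\ell_N(f)=\frac1N\sum_{i=1}^N\sum_{k=0}^{n-1}\Big[h\,|f(t_{k+1},X^i_{t_{k+1}})|^2-2f(t_{k+1},X^i_{t_{k+1}})\cdot(X^i_{t_k}-X^i_{t_{k+1}})\Big].
\]
Let $t^+$ be the first grid point at or after $t$, and put $f^\sharp_t=f(t^+,X_{t^+})$. We use two losses:
\[
R(f)=\|f^\sharp-u\|^2,\qquad \cL(f)=\E_\PP\int_0^1|f(t,X_t)-u(t,X_t)|^2dt .
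\]
The first measures $f$ as a backward EM sampler would use it. When $\Sa=\PP$, it is twice the KL divergence of $\PP$ from that sampler, started at the law of $X_1$. The second is the usual error under the true diffusion. The minimiser of $R$ over all functions is
\[
\bar u(t_{k+1},y)=\E\Big[\frac1h\int_{t_k}^{t_{k+1}}u(t,X_t)\,dt\,\Big|\,X_{t_{k+1}}=y\Big],
\]
and orthogonality gives
\begin{equation}\label{eq:pyth}
R(f)=\|f^\sharp-\bar u^\sharp\|^2+R(\bar u).
\end{equation}

\section{Methodology}

We first bound $R(\bar u)$, which no amount of data can remove. We then add the statistical error, and finally compute the best possible rate.

\subsection{The Cost of Reversing Time on a Grid}

Two quantities enter, and neither involves the reversed process:
\begin{align*}
J_h&=H(X_0+\sqrt hZ)-H(X_0),\\
\omega_h&=\sum_{k=0}^{n-1}\int_{t_k}^{t_{k+1}}\E\Big[|b(t,X_t)-b_k(X_{t_k})|^2+\sum_{l=k}^{k+1}|b_k(X_{t_l}+\sqrt hZ)-b_k(X_{t_k})|^2\Big]dt .
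\end{align*}

\begin{theorem}[Cost of discrete time reversal]\label{thm:grid}
For exact or EM samples, in every dimension and for every step $h$,
\[
R(\bar u)\le 28J_h+66\,\omega_h .
\]
\end{theorem}

See Appendix \ref{app:grid} for the proof. The idea is to shift both ends of a step by the same Gaussian vector and to compute the information about that shift from either end. This compares the forward and backward transitions up to a term that telescopes along the chain.

If $\pi_0$ has Fisher information $\mathcal I$, de Bruijn's identity gives $J_h\le h\mathcal I/2$. Suppose also that, for some $0<\alpha\le1$,
\begin{equation}\label{eq:holder}
|b(t,x)-b(s,y)|\le L\,(|x-y|^2+|t-s|)^{\alpha/2}.
\end{equation}
On step $k$ we have $\E|X_t-X_{t_k}|^2\le2dh+2h\int_{t_k}^{t_{k+1}}\E|a_s|^2ds$. Jensen's inequality then bounds $\omega_h$, and yields
\begin{equation}\label{eq:explicit}
R(\bar u)\le14\,h\mathcal I+198\,L^2\big(3dh+2h^2\|a\|^2\big)^\alpha .
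\end{equation}

\subsection{Finite Sample Analysis of Reverse-MLE}

Let $\|g\|_*^2=h\sum_{k=1}^n\sup_x|g(t_k,x)|^2$. Consider a class $\cF$ of Borel functions with $\|\cdot\|_*$-diameter at most $B$. Let $\cov(s)$ be its covering number at radius $s$, with centres in $\cF$, and set
\[
\mathfrak C_N(\cF)=\inf_{\rho>0}\Big\{\rho^2+\frac{(1+B^2)\ln\cov(\rho)}N+\frac1{\sqrt N}\int_0^\rho\sqrt{\ln\cov(s)}\,ds\Big\}.
\]
For a finite class this is at most $(1+B^2)\ln|\cF|/N$.

For the GP estimator, let $K$ be a Borel kernel on $[0,1]\times\R^d$ with $K(z,z)\le\kappa^2$ and separable reproducing kernel Hilbert space. Let $\cH$ be the product of $d$ copies of that space. The posterior mean used in \cite{vargas}, with a centred prior, minimises $N\ell_N(f)+\|f\|_\cH^2$. Put $\Gamma_N=d\,\E\ln\det(\Id+h\mathbf K_N)$, where $\mathbf K_N$ is the Gram matrix of the $Nn$ regression inputs.

\begin{theorem}[Finite sample bound for reverse-MLE]\label{thm:oracle}
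There is a universal constant $C$ such that the following hold for exact or EM samples and all $N,h,d$.

(a) Every measurable minimiser $\hat u$ of $\ell_N$ over $\cF$ satisfies
\[
\E R(\hat u)\le C\Big[\inf_{f\in\cF}\|f^\sharp-\bar u^\sharp\|^2+\mathfrak C_N(\cF)+J_h+\omega_h\Big].
\]

(b) The GP posterior mean $\hat u$ satisfies
\[
\E R(\hat u)\le C(1+\kappa^2)^2\Big[\inf_{f\in\cH}\Big(\|f^\sharp-\bar u^\sharp\|^2+\frac{\|f\|_\cH^2}N\Big)+\frac{\Gamma_{N+1}}N+J_h+\omega_h\Big].
\]
\end{theorem}

\begin{corollary}[Consistency]\label{cor:cons}
Suppose that $b_{\lfloor t/h\rfloor}(x)\to b(t,x)$ for almost every $(t,x)$ as $h\to0$. Then $J_h+\omega_h\to0$. Let $\cF$ be a fixed class of continuous functions of linear growth that is compact in the uniform distance, with covering numbers satisfying $\int_0^1\sqrt{\ln\cov_\infty(s)}\,ds<\infty$. Then, for exact or EM samples, reverse-MLE over $\cF$ satisfies
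\[
\limsup_{N\to\infty,\ h\to0}\E\cL(\hat u)\le C\inf_{f\in\cF}\cL(f).
\]
\end{corollary}

Both results are proved in Appendix \ref{app:mle}. The hypothesis on $b_k$ always holds for step averages, by Lebesgue's differentiation theorem. It holds for the default choice whenever $b$ is continuous in time. The limit is zero if $u\in\cF$. For an arbitrary $u$, take the first $m$ terms of a sequence of continuous, compactly supported functions dense in $L^2(p_t(x)\,dx\,dt)$. A diagonal argument gives $\E\cL(\hat u)\to0$ when $m$ grows slowly enough.

\subsection{Optimal Rates}

Let $\mathcal M$ be the set of pairs $(b,\pi_0)$ that satisfy \eqref{eq:holder} with $L=M$ and
\[
|b(t,0)|\le M,\qquad \E e^{|X_0|/M}\le2,\qquad J_\tau\le M\tau^\alpha\quad(0<\tau\le1).
\]
The last condition holds if $\mathcal I\le2M$.

We use a histogram class. Put
\[
\tau=h\big\lceil N^{-2/(2\alpha+d+2)}/h\big\rceil\in(0,1],\qquad s_j=j\tau,\qquad \Lambda=\ln(e/\tau),\qquad \Theta_j=A\Lambda^3/\sqrt{s_j},
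\]
where $A=A(d,\alpha,M)$ is a large constant. Tile $\R^d$ by cubes of side $\sqrt\tau$, and let $\mathcal D$ be the union of the cubes that meet $\{|x|\le A\Lambda\}$. The class $\cF_\tau$ consists of the functions that vanish for $x\notin\mathcal D$ and, for each cube $Q\subset\mathcal D$, are constant on $(s_{j-1},s_j]\times Q$ with norm at most $\Theta_j$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $0<\alpha\le1$. For exact or EM samples and all $N,h$, reverse-MLE over $\cF_\tau$ satisfies
\[
\sup_{\mathcal M}\E\cL(\hat u)\le C\Big(N^{-\frac{2\alpha}{2\alpha+d+2}}\ln^{d+8}(eN)+h^\alpha\Big).
\]
If $M\ge M_0(d)$, every estimator $\tilde u$ computed from the sampled grid values satisfies
\[
\sup_{\mathcal M}\E\cL(\tilde u)\ge c\Big(N^{-\frac{2\alpha}{2\alpha+d+2}}+h^\alpha\Big).
\]
The constants $c,C>0$ depend only on $d,\alpha,M$.
\end{theorem}

See Appendix \ref{app:minimax} for the proof. The regularity of $u$ needed for the upper bound comes from the argument for Theorem \ref{thm:grid}, applied at the coarser scale $\tau$.

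\section{Related Methodology}

The closest earlier result is Theorem 1 of \cite{vargas}. A similar regression was introduced at the same time in \cite{dsb}, where the Gaussian form of the backward steps is motivated by a Taylor expansion.

\paragraph{Linear Forward Processes:} For Brownian and Ornstein--Uhlenbeck noising, discretisation bounds under weak assumptions on the data appear in \cite{benton,cds,reeves}, with recent refinements in \cite{aghapour,wainwright}. The term $h\mathcal I$ in \eqref{eq:explicit} corresponds to the Fisher information bound of \cite{cds}. We owe the idea of telescoping an information quantity to this line of work. There the marginals are Gaussian convolutions of the data, a structure that a nonlinear drift destroys.

\paragraph{Nonlinear Forward Processes:} The nearest result to Theorem \ref{thm:grid} is due to Nakano \cite[Theorem 4]{nakano}. He obtains a squared discretisation error of order $h$ for the reversal of the exact diffusion. He assumes finite Fisher information, a linear plus bounded $C^1$ drift with $\nabla b$ and $\nabla\operatorname{div}b$ bounded, and further hypotheses on the score and the transition kernel. He also allows nonuniform grids and time dependent diffusion matrices, which we do not. For scalar volatility and uniform grids, \eqref{eq:explicit} gives order $h$ from the Lipschitz condition and finite Fisher information alone. Theorem \ref{thm:grid} further covers discontinuous drifts, infinite Fisher information and EM forward chains. Under smoothness assumptions, faster rates hold for the terminal marginal \cite{nakano,wu}, which is a weaker criterion than ours.

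\paragraph{Drift and Score Estimation:} Estimation of the \emph{forward} drift from independent paths is studied in \cite{comte,huang}. Minimax score estimation for linear noising is treated in \cite{dou,zhang}, the latter without a density lower bound. Direct kernel estimators of Schr\"odinger bridge drifts are analysed in \cite{mazhar}. Our statistical tools are standard: chaining \cite{vdv}, the method of mixtures \cite{abbasi}, leave-one-out bounds \cite{tzhang} and Assouad's method \cite{tsybakov}. Building alternatives with explicitly known marginals is an idea also used in \cite{gobet}.

\section{Worked Examples}

Two Gaussian examples show that \eqref{eq:explicit} with $\alpha=1$ has the right dependence on $\mathcal I$, $L$ and $d$. Under $\PP^h$ the paths are Brownian bridges between grid points. So if $u(t,x)=-\lambda_tx$, conditioning on the grid values gives
\[
R(\bar u)\ge d\sum_k\int_{t_k}^{t_{k+1}}\lambda_t^2\,\frac{(t-t_k)(t_{k+1}-t)}h\,dt .
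\]
For $b=0$ and $\pi_0=\cN(0,\sigma^2\Id)$ with $h\le\sigma^2\le1$, we have $\mathcal I=d/\sigma^2$ and $\lambda_t=1/(\sigma^2+t)$. The latter varies by a factor of at most two on each step, so $R(\bar u)\ge h\mathcal I/48$. For $b=-Lx$ and $\pi_0=\cN(0,\Id/(2L))$, we have $\lambda_t=L$, so $R(\bar u)\ge L^2dh/6$, although $\mathcal I$ is only $2Ld$.

\section{Limitations and Opportunities}

Our results concern one half bridge. They apply to any IPML step satisfying \eqref{eq:standing}, conditionally on the earlier fits and with fresh samples, but they do not control the propagation of errors between iterations. Finite entropy cannot simply be dropped: for $b=0$ and a point mass $\pi_0$, the function $\E|u(t,X_t)|^2=d/t$ is not integrable. The lower bound in Theorem \ref{thm:minimax} is for procedures that see only the paths, as reverse-MLE does. A procedure that is also given $b$ may do better. We have not determined the optimal logarithmic factor.

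\subsection{Conclusion}

Reverse-MLE is valid on the EM samples that IPML produces, and its consistency needs no smoothness of the drift. For H\"older drifts its accuracy is optimal in the step size, and optimal up to logarithms in the number of paths.

\appendix
\section*{Appendix}

\section{Assumptions and Tools Across Proofs}\label{app:tools}

Under \eqref{eq:standing} the SDE has a unique weak solution, given by Girsanov's formula. The law $\PP$ is Markov, and $\PP^h$ is Markov at grid times. By Gronwall's lemma, uniformly in $h$,
\begin{equation}\label{eq:gronwall}
X^*:=\sup_t|X_t|\le C\big(1+|X_0|+\sup_t|W_t|\big).
\end{equation}
We write $\KL(U|X\,\|\,\mu)$ for the expected divergence of the conditional law of $U$ given $X$ from a possibly random law $\mu$. Mutual information is denoted by $I$.

\paragraph{Entropy and drift \cite{follmer,leonard}.} If a process with unit volatility has a square integrable drift $a$ in its own filtration, its divergence from Brownian motion with the same initial law is $\frac12\E\int|a_t|^2dt$. If a law $\mathbb B$ has unit volatility and drift $a'$, and $\KL(\mathbb A\|\mathbb B)<\infty$, then $\mathbb A$ has a drift $a$ with $\frac12\E_{\mathbb A}\int|a_t-a'_t|^2dt\le\KL(\mathbb A\|\mathbb B)$.

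Let $\mathbb O$ be the stationary, reversible solution of $dX_t=-\frac12X_tdt+dW_t$. Girsanov's formula and \eqref{eq:standing} give $\sup_h\KL(\Sa\|\mathbb O)<\infty$. Divergence is invariant under time reversal. Hence under $\Sa$ the process $s\mapsto X_{1-s}$ has a square integrable drift $\beta_{1-s}$ in its own filtration. Comparing the reversals of $\Sa$ and $\PP$ gives
\begin{equation}\label{eq:betau}
\|\beta-u\|^2\le2\KL(\Sa\|\PP)=\|a-b\|^2\le\omega_h .
\end{equation}

\paragraph{De Bruijn's identity.} If $Y$ is square integrable and $Y_r=Y+\sqrt rZ$, then for $r>0$ we have $\frac d{dr}H(Y_r)=\frac12\|\E[Z/\sqrt r\mid Y_r]\|_2^2$.

\paragraph{Mismatched estimation \cite{verdu}.} Let $U$ be square integrable and $O_\lambda=\lambda U+\sqrt\lambda Z'$, with $Z'$ an independent standard Gaussian. For $\nu>0$ and $\eta\in\R^d$,
\begin{equation}\label{eq:verdu}
2\KL\big(U\,\|\,\cN(\eta/\nu,\Id/\nu)\big)=\int_0^\infty\frac{\big\|\E[(\nu+\lambda)U-O_\lambda-\eta\mid O_\lambda]\big\|_2^2}{(\nu+\lambda)^2}\,d\lambda .
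\end{equation}
The integrand is the mean square distance between the posterior means under the true law and under the Gaussian law.

\section{Proof of the Time Reversal Bound}\label{app:grid}

\subsection{Reversing One Step}

Write $J(X)=H(X+Z)-H(X)\ge0$.

\begin{lemma}\label{lem:step}
Let $X,U$ and $c(X)$ be square integrable, with $c$ Borel and $H(X)$ finite. Put $Y=X+U$ and $Y_r=Y+\sqrt rZ$, and suppose that
\[
\varepsilon=\KL\big(U|X\,\|\,\cN(c(X),\Id)\big),\quad v_0=\|c(X+Z)-c(X)\|_2^2,\quad v_1=\|c(Y+Z)-c(X)\|_2^2
\]
are finite. Let $m_r=\E[c(X)+Z/\sqrt r\mid Y_r]$. Then for some $r\in[\frac12,1]$,
\[
\KL\big(U|Y\,\|\,\cN(m_r,\Id)\big)\le7\big(J(X)-J(Y)\big)+32\varepsilon+7(v_0+v_1).
\]
\end{lemma}

\begin{proof}
Since $\varepsilon<\infty$, the entropy $H(X,U)=H(Y,U)$ is finite. Together with the second moments, this makes all entropies below finite. The left side of the claim equals $\Phi(r)+\Psi(r)$, where
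\[
\Phi(r)=H(U|Y_r)-H(U|Y),\qquad \Psi(r)=\KL\big(U|Y_r\,\|\,\cN(m_r,\Id)\big).
\]
By data processing, $\Phi$ is nonnegative and nondecreasing.

\emph{Step 1: bounding $\Phi$.} Symmetry of mutual information gives
\begin{equation}\label{eq:phi}
\Phi(r)=[H(Y_r|U)-H(Y|U)]-[H(Y_r)-H(Y)].
\end{equation}
Given $U$, the vector $Y$ is a translate of $X$. So at $r=1$ the first bracket equals
\[
H(X+Z|U)-H(X|U)=J(X)+I(U;X\mid X+Z).
\]
A conditional mutual information is bounded by the divergence from any reference law that depends only on the conditioning variable. With $\bar c=\E[U|X]$, therefore,
\begin{align*}
I(U;X\mid X+Z)&\le\KL\big(U|X\,\|\,\cN(c(X+Z),\Id)\big)\\
&=\varepsilon-\tfrac12\|\bar c-c(X)\|_2^2+\tfrac12\|\bar c-c(X+Z)\|_2^2\le2\varepsilon+v_0 .
\end{align*}
The last step uses $\frac12\|\bar c-c(X)\|_2^2\le\varepsilon$. Thus
\begin{equation}\label{eq:tele}
\Phi(1)\le J(X)-J(Y)+2\varepsilon+v_0 .
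\end{equation}
Now put $S_r=\E[Z/\sqrt r\mid Y_r,U]-\E[Z/\sqrt r\mid Y_r]$. De Bruijn's identity for both brackets of \eqref{eq:phi}, and orthogonality, give
\begin{equation}\label{eq:fisher}
\int_{1/2}^1\|S_r\|_2^2\,dr=2\big(\Phi(1)-\Phi(\tfrac12)\big)\le2\Phi(1).
\end{equation}

\emph{Step 2: bounding $\Psi$.} If $U$ given $X$ were exactly $\cN(c(X),\Id)$, its law given $(X,Y_r)$ would be $\cN(\eta/\nu,\Id/\nu)$, where
\[
\nu=1+1/r,\qquad \eta=c(X)+(Y_r-X)/r .
\]
By the chain rule, the expected divergence of the actual conditional law from this Gaussian is at most $\varepsilon$. Set $G_\lambda=(1+\lambda)U-O_\lambda$ and $T=c(X)+Z/\sqrt r$. Then $(\nu+\lambda)U-O_\lambda-\eta=G_\lambda-T$. Applying \eqref{eq:verdu} conditionally on $(X,Y_r)$, and separately conditionally on $Y_r$, we get
\[
\int_0^\infty\frac{\|\E[G_\lambda-T\mid X,Y_r,O_\lambda]\|_2^2}{(\nu+\lambda)^2}\,d\lambda\le2\varepsilon,
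\qquad
\int_0^\infty\frac{\|\E[G_\lambda-m_r\mid Y_r,O_\lambda]\|_2^2}{(1+\lambda)^2}\,d\lambda=2\Psi(r).
\]
In the second integral write $G_\lambda-m_r=(G_\lambda-T)+(T-m_r)$. The first part is controlled by the first integral, since conditional expectation is a contraction and $\nu+\lambda\le\nu(1+\lambda)$. For the second part, $O_\lambda$ is a function of $U$ and independent noise, so
\[
\|\E[T-m_r\mid Y_r,O_\lambda]\|_2\le\|\E[T-m_r\mid Y_r,U]\|_2\le\|c(X)-\E[c(X)|Y_r]\|_2+\|S_r\|_2 .
\]
The first term on the right is at most $\sqrt{v_1}$. Indeed, from $Y_r$ one can form a copy of $Y_1$ by adding noise, and estimate $c(X)$ by evaluating $c$ there. It follows that
\[
2\Psi(r)\le3\big(2\nu^2\varepsilon+v_1+\|S_r\|_2^2\big).
\]

\emph{Step 3: averaging.} The average of $\nu^2$ over $r\in[\frac12,1]$ is $3+4\ln2<6$. By \eqref{eq:fisher}, the average of $\|S_r\|_2^2$ is at most $4\Phi(1)$. So the average of $\Phi+\Psi$ is at most $7\Phi(1)+18\varepsilon+\frac32v_1$. Now use \eqref{eq:tele}.
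\end{proof}

\subsection{Reversing a Path}

Let $s<s+\tau$ be grid times and $U=(X_{s+\tau}-X_s)/\sqrt\tau$. Let $c(X_s)$ be square integrable, and let $\phi$ be a square integrable function of $X_{s+\tau}$ and independent noise. Compare the path on $[s,s+\tau]$, read in each direction, with a Brownian motion of constant drift. The entropy formula of Appendix \ref{app:tools}, the Markov property at the endpoints and the chain rule give
\begin{align}
\tfrac12\E\int_s^{s+\tau}|a_t-c(X_s)|^2dt&=\KL\big(U|X_s\,\|\,\cN(\sqrt\tau c(X_s),\Id)\big)+\mathrm{Br},\label{eq:fwd}\\
\tfrac12\E\int_s^{s+\tau}|\beta_t-\phi|^2dt&=\KL\big(U|X_{s+\tau}\,\|\,\cN(-\sqrt\tau\phi,\Id)\big)+\mathrm{Br}.\label{eq:bwd}
\end{align}
Here $\mathrm{Br}\ge0$ is the expected divergence of the path, given both endpoints, from the Brownian bridge. It is the same in both lines, because Brownian bridges are unaffected by a constant drift and are preserved by time reversal. Taking $s=0$, $\tau=1$ and $c=\phi=0$ recovers F\"ollmer's identity
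\begin{equation}\label{eq:energy}
\|\beta\|^2=\|a\|^2+2H(X_1)-2H(X_0).
\end{equation}

\begin{lemma}\label{lem:path}
Let $\tau$ be a multiple of $h$, let $s_j=j\tau$, and let $c_j$ be Borel functions of linear growth. There are $r_j\in[\frac12,1]$ such that the vectors
\[
\phi_j=-\E\big[c_j(X_{s_{j-1}})+Z/\sqrt{r_j\tau}\ \big|\ X_{s_j}+\sqrt{r_j\tau}\,Z\big]
\]
satisfy $\sum_j\E\int_{s_{j-1}}^{s_j}|\beta_t-\phi_j|^2dt\le14J_\tau+32\Omega$, where
\[
\Omega=\sum_j\int_{s_{j-1}}^{s_j}\E\Big[|a_t-c_j(X_{s_{j-1}})|^2+\sum_{l=j-1}^j|c_j(X_{s_l}+\sqrt\tau Z)-c_j(X_{s_{j-1}})|^2\Big]dt .
\]
The sums run over the blocks contained in the time horizon, which may be any grid time.
\end{lemma}

\begin{proof}
The marginals have finite entropy because $\KL(\Sa\|\mathbb O)<\infty$. Apply Lemma \ref{lem:step} with $X=X_{s_{j-1}}/\sqrt\tau$, $Y=X_{s_j}/\sqrt\tau$ and $c(x)=\sqrt\tau c_j(\sqrt\tau x)$, so that $m_{r_j}=-\sqrt\tau\phi_j$. By \eqref{eq:fwd} and \eqref{eq:bwd},
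\[
\E\int_{s_{j-1}}^{s_j}|\beta_t-\phi_j|^2dt\le14\big(J(X)-J(Y)\big)+32\,\E\int_{s_{j-1}}^{s_j}|a_t-c_j(X_{s_{j-1}})|^2dt+14(v_0+v_1).
\]
Sum over $j$. The differences $J(X)-J(Y)$ telescope to at most $J(X_0/\sqrt\tau)=J_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Take $\tau=h$ and $c_j=b_{j-1}$. For either sampler, $\Omega\le\omega_h$. Define $f(t_j,X_{t_j})=\E[\phi_j\mid X_{t_j}]$, which averages over $Z$. Jensen's inequality gives $\|f^\sharp-\beta\|^2\le14J_h+32\omega_h$. By \eqref{eq:betau},
\[
R(\bar u)\le R(f)\le2(14J_h+32\omega_h)+2\omega_h .\qedhere
\]
\end{proof}

\section{Proofs for Reverse-MLE}\label{app:mle}

\subsection{Proof of Theorem \ref{thm:oracle}}

By \eqref{eq:pyth}, \eqref{eq:betau} and Theorem \ref{thm:grid}, every $f$ satisfies
\[
R(f)\le2\|f^\sharp-\beta\|^2+2\omega_h,\qquad
\|f^\sharp-\beta\|^2\le2\|f^\sharp-\bar u^\sharp\|^2+C(J_h+\omega_h).
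\]
So it suffices to prove oracle inequalities for the loss $\|f^\sharp-\beta\|^2$.

The backward equation gives $X_{t_k}-X_{t_{k+1}}=\int_{t_k}^{t_{k+1}}\beta_tdt+\eta_k$. Here $\eta_k\sim\cN(0,h\Id)$ is determined by $(X_t)_{t\ge t_k}$ and is independent of $(X_t)_{t\ge t_{k+1}}$. Let $\|\cdot\|_\emp$ be the version of $\|\cdot\|$ that averages over the $N$ full sample paths, and put
\[
\xi(g)=\frac1N\sum_{i,k}g(t_{k+1},X^i_{t_{k+1}})\cdot\eta^i_k .
\]
Expanding the square gives the first identity below. Successive conditioning gives the second, for bounded $g$ and $\lambda\in\R$:
\begin{align}
\ell_N(f)&=\|f^\sharp-\beta\|_\emp^2-\|\beta\|_\emp^2-2\xi(f),\label{eq:contrast}\\
1&=\E\exp\big(\lambda N\xi(g)-\tfrac12\lambda^2N\|g^\sharp\|_\emp^2\big).\label{eq:mart}
\end{align}

\paragraph{Part (a).} Fix $f\in\cF$ with $\|f^\sharp\|<\infty$, and a minimal $\rho$-net of $\cF$. Let $\mathcal G$ be the net translated by $-f$, and choose $\hat g\in\mathcal G$ with $\|\hat u-f-\hat g\|_*\le\rho$. Let $D$ be the supremum of $\xi(f_1-f_2)$ over pairs in $\cF$ at distance at most $\rho$. By \eqref{eq:mart}, $\xi(g)$ is sub-Gaussian with variance proxy $\|g\|_*^2/N$. Dudley's bound \cite[Corollary 2.2.8]{vdv} therefore gives
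\[
\E D\le CN^{-1/2}\int_0^\rho\sqrt{\ln\cov(s)}\,ds .
\]
From $\ell_N(\hat u)\le\ell_N(f)$ and \eqref{eq:contrast} we get $\|(\hat u-f)^\sharp\|_\emp^2\le4\|f^\sharp-\beta\|_\emp^2+4\xi(\hat u-f)$. Hence
\begin{equation}\label{eq:basic}
\|\hat g^\sharp\|_\emp^2\le8\|f^\sharp-\beta\|_\emp^2+8\xi(\hat g)+8D+2\rho^2 .
\end{equation}
If $m$ variables satisfy $\E e^{Y_l}\le1$, then $\E\max_lY_l\le\ln m$. This yields
\[
\E\max_{g\in\mathcal G}\big(8\xi(g)-\tfrac12\|g^\sharp\|_\emp^2\big)\le\frac{64\ln\cov(\rho)}N,\qquad
\E\max_{g\in\mathcal G}\big(\tfrac12\|g^\sharp\|^2-\|g^\sharp\|_\emp^2\big)\le\frac{B^2\ln\cov(\rho)}N .
\]
The first bound uses \eqref{eq:mart} with $\lambda=1/8$. The second uses $e^{-x}\le1-x/2$ for $x=B^{-2}\int_0^1|g^\sharp_t|^2dt\in[0,1]$, and independence of the paths.

The first bound and \eqref{eq:basic} control $\E\|\hat g^\sharp\|_\emp^2$, and the second then controls $\E\|\hat g^\sharp\|^2$. Since $\|\hat u^\sharp-\beta\|\le\rho+\|\hat g^\sharp\|+\|f^\sharp-\beta\|$, optimising over $\rho$ gives
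\[
\E\|\hat u^\sharp-\beta\|^2\le C\big(\|f^\sharp-\beta\|^2+\mathfrak C_N(\cF)\big).
\]

\paragraph{Part (b).} Let $\Pi_i:\cH\to L^2([0,1];\R^d)$ map $f$ to $f^\sharp$ along path $i$. Its operator norm is at most $\kappa$. Define $S_i\in\cH$ by $\langle S_i,f\rangle=\sum_kf(t_{k+1},X^i_{t_{k+1}})\cdot\eta_k^i$. Put $S=\sum_{i\le N}S_i$ and $V_N=\Id+\sum_{i\le N}\Pi_i^*\Pi_i$. Then $\E\ln\det V_N=\Gamma_N$. By \eqref{eq:contrast}, the posterior mean is $\hat u_N=w+V_N^{-1}S$, where $w$ minimises $\sum_i\|\Pi_if-\beta^i\|_{L^2}^2+\|f\|_\cH^2$.

Integrate \eqref{eq:mart}, with $\lambda=1$, against the standard Gaussian measure on a finite dimensional subspace $\cH'\subset\cH$. Jensen's inequality gives
\[
\E\sup_{f\in\cH'}\big(2\langle S,f\rangle-\langle f,V_Nf\rangle\big)\le\Gamma_N .
\]
Letting $\cH'$ increase, we obtain $\E\langle S,V_N^{-1}S\rangle\le\Gamma_N$. Also $\sum_i\|\Pi_iV_N^{-1}S\|_{L^2}^2\le\langle S,V_N^{-1}S\rangle$. By exchangeability, for every $f\in\cH$,
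\begin{equation}\label{eq:insample}
\E\|\Pi_N\hat u_N-\beta^N\|_{L^2}^2\le2\|f^\sharp-\beta\|^2+\frac{2(\|f\|_\cH^2+\Gamma_N)}N .
\end{equation}

Add one more path, and abbreviate $\Pi=\Pi_{N+1}$ and $\beta'=\beta^{N+1}$. The normal equations give $V_N(\hat u_{N+1}-\hat u_N)=S_{N+1}+\Pi^*(\beta'-\Pi\hat u_{N+1})$. Therefore
\[
\|\Pi\hat u_N-\beta'\|_{L^2}\le(1+\kappa^2)\|\Pi\hat u_{N+1}-\beta'\|_{L^2}+\kappa\|V_N^{-1/2}S_{N+1}\|_\cH .
\]
The mean square of the left side is $\E\|\hat u_N^\sharp-\beta\|^2$. The first term on the right is bounded by \eqref{eq:insample} with $N+1$ paths. For the second, $S_{N+1}$ is centred, independent of $V_N$, and has covariance $\E\Pi^*\Pi$. Since $V_{N+1}\preceq(1+\kappa^2)V_N$, exchangeability gives
\begin{align*}
\E\|V_N^{-1/2}S_{N+1}\|_\cH^2&=\E\tr(V_N^{-1}\Pi^*\Pi)\le(1+\kappa^2)\,\E\tr(V_{N+1}^{-1}\Pi^*\Pi)\\
&=\frac{1+\kappa^2}{N+1}\,\E\tr(\Id-V_{N+1}^{-1})\le\frac{(1+\kappa^2)\Gamma_{N+1}}{N+1}.
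\end{align*}
This proves (b). \qed

\subsection{Proof of Corollary \ref{cor:cons}}

Differential entropy is upper semicontinuous under weak convergence with convergence of second moments. Since $J_h\ge0$, it follows that $J_h\to0$.

Let $T$ be an independent uniform time, lying in step $k$. Let $Y$ be any of $X_T$, $X_{t_k}$, $X_{t_k}+\sqrt hZ$ and $X_{t_{k+1}}+\sqrt hZ$. Given $T$, the vector $Y$ has bounded second moment and entropy bounded below, uniformly in $h$. This follows from $\sup_h\KL(\Sa\|\mathbb O)<\infty$, since adding noise increases entropy. The laws of $(T,Y)$ are therefore tight and uniformly absolutely continuous with respect to Lebesgue measure.

By Egorov's theorem, $b_k(Y)-b(T,Y)\to0$ in probability. By Lusin's theorem and $Y-X_T\to0$, also $b(T,Y)-b(T,X_T)\to0$ in probability. The squares of these differences are uniformly integrable by \eqref{eq:gronwall}. Hence $\omega_h\to0$.

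Next we show that $R(f)\to\cL(f)$ for $f\in\cF$. By \eqref{eq:betau} and Pinsker's inequality, $\varrho_h=d\Sa/d\PP\to1$ in $L^1(\PP)$. By \eqref{eq:gronwall}, $\varrho_h(1+X^*)^2$ is uniformly integrable under $\PP$. Vitali's theorem gives $\sqrt{\varrho_h}f^\sharp\to f$ and $\sqrt{\varrho_h}\,b\to b$ in $L^2(\PP\otimes dt)$. In particular $\|a\|^2\to\E_\PP\int|b|^2dt$.

Apply \eqref{eq:energy} to both $\Sa$ and $\PP$. Upper semicontinuity of $H(X_1)$ and \eqref{eq:betau} give
\[
\limsup_{h\to0}\E_\PP\int_0^1\varrho_h|u|^2dt=\limsup_{h\to0}\|\beta\|^2\le\E_\PP\int_0^1|u|^2dt .
\]
As $\sqrt{\varrho_h}\,u\to u$ in measure, this norm bound implies convergence in $L^2(\PP\otimes dt)$. Thus $R(f)\to\cL(f)$.

Both $\sqrt R$ and $\sqrt\cL$ are $1$-Lipschitz in the uniform distance, so the convergence is uniform on the compact class $\cF$. Finally, $\mathfrak C_N(\cF)\to0$ uniformly in $h$. Theorem \ref{thm:oracle}(a) and \eqref{eq:pyth} finish the proof. \qed

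\section{Proof of the Minimax Rate}\label{app:minimax}

Constants in this section depend only on $d,\alpha,M$.

\subsection{Moments of a Smoothed Score}

\begin{lemma}\label{lem:tail}
Let $dV_t=a_tdt+dW_t$ on $[0,T]$, where $T\le3$ and $a$ is adapted with $|a_t|\le G$ for some $G\ge1$. Put $D_\ell=(V_T-V_{T-\ell})/\ell$. For $0<\ell_0\le T$ and $q\ge2$,
\[
\|\E[D_{\ell_0}\mid V_T]\|_q\le C\big(qG\ln(3e/\ell_0)+\sqrt{q/T}\big).
\]
\end{lemma}

\begin{proof}
We always have $\|D_\ell\|_q\le G+C\sqrt{q/\ell}$. Let $\ell_*=\min(T,1/(qG^2))$ and suppose $2\ell\le\ell_*$. Let $\varrho$ be the Girsanov density that removes the drift on $[T-2\ell,T]$. Under the new measure $D_\ell-D_{2\ell}$ is a multiple of the difference of two consecutive Brownian increments of equal duration. It is therefore centred and independent of $V_T$. Thus
\[
\E[D_\ell-D_{2\ell}\mid V_T]=\E[(D_\ell-D_{2\ell})(1-\varrho)\mid V_T].
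\]
Since $qG^2\ell\le1$, we have $\|\varrho\|_{4q}\le C$ and $\|\ln\varrho\|_{4q}\le CG\sqrt{q\ell}$. The inequality $|1-\varrho|\le|\ln\varrho|(1+\varrho)$ gives $\|1-\varrho\|_{2q}\le CG\sqrt{q\ell}$. Also $\|D_\ell-D_{2\ell}\|_{2q}\le C\sqrt{q/\ell}$. So the displayed conditional expectation has $L^q$ norm at most $CqG$.

Start from $\ell_0$ and double $\ell$ until $2\ell>\ell_*$. This takes at most $C\ln(3e/\ell_0)$ steps. At the final value, $\|D_\ell\|_q\le C(qG+\sqrt{q/T})$.
\end{proof}

\subsection{Upper Bound in Theorem \ref{thm:minimax}}

Set $b(t,\cdot)=b(1,\cdot)$ for $t>1$ and run the process to time $\tau\lceil1/\tau\rceil\le2$. This does not change $u$ on $[0,1]$. By \eqref{eq:gronwall}, both $X^*$ and $\sup_t|a_t|$ exceed $x$ with probability at most $Ce^{-x/C}$.

Apply Lemma \ref{lem:path} with $c_j=b(s_{j-1},\cdot)$. By \eqref{eq:holder}, $\Omega\le C\tau^\alpha$ and $\omega_h\le Ch^\alpha$. Together with \eqref{eq:betau} on the longer horizon, this gives
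\begin{equation}\label{eq:coarse}
\sum_j\E\int_{s_{j-1}}^{s_j}|u(t,X_t)-\phi_j|^2dt\le C\tau^\alpha,\qquad \|\phi_j\|_4^2\le C/\tau .
\end{equation}

\emph{Step 1: $|\phi_j|\le\Theta_j$ outside an event of probability $C\tau^4$.} Fix $j$ and write $V=X_{s_j}+\sqrt{r_j\tau}Z$ and $\zeta=Z/\sqrt{r_j\tau}$. Define $V'$ like $V$, with the same $X_0,W,Z$, but with the drift process $a_t\mathbf 1\{|a_t|\le G\}$. Choose $G=C\Lambda$ so that $\Pr(V\ne V')\le\tau^{10}$.

View $\sqrt{r_j\tau}Z$ as a final Brownian segment of duration $\ell_0=r_j\tau$. Lemma \ref{lem:tail} with $q=10\Lambda$ shows that $\zeta'=\E[\zeta|V']$ has $\|\zeta'\|_q\le C\Lambda^3/\sqrt{s_j}$. Put $\theta=\Theta_j/3$. For $A$ large we have $\theta\ge1$, and Markov's inequality gives $\Pr(|\zeta'|>\theta)\le e^{-q}\le\tau^{10}$.

To return to $V$, write $\E[\zeta|V]=\sigma(V)$. Let $\mathbf e=(\sigma/|\sigma|)\mathbf 1\{|\sigma|>2\theta\}$ and $w=\Pr(|\sigma(V)|>2\theta)$. By Cauchy--Schwarz,
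\[
2\theta w\le\E[\zeta\cdot\mathbf e(V)]\le\E[\zeta'\cdot\mathbf e(V')]+2\|\zeta\|_2\tau^5\le\theta(w+\tau^{10})+3\|\zeta\|_2\tau^5 .
\]
Hence $w\le C\tau^4$. The remaining part of $\phi_j$ is $-\E[c_j(X_{s_{j-1}})|V]$. It has $L^q$ norm at most $Cq$, so for $A$ large it exceeds $\theta$ in norm with probability at most $\tau^{10}$. This proves the claim.

Write $\phi_j\mathbf 1\{|\phi_j|\le\Theta_j\}=\psi_j(V)$, with $|\psi_j|\le\Theta_j$ everywhere. By \eqref{eq:coarse} and Cauchy--Schwarz, $\|\phi_j-\psi_j(V)\|_2^2\le C\tau$.

\emph{Step 2: approximation by histograms.} Define $g\in\cF_\tau$ on $(s_{j-1},s_j]\times Q$, for $Q\subset\mathcal D$, as the Lebesgue average of $\psi_j$ over $Q$. Fix $t\in(s_{j-1},s_j]$ and let $t'=t^+$. When $\Sa=\PP$ we also allow $t'=t$.

Condition on the path up to $t'$, and suppose that $X_{t'}$ lies in a cube $Q\subset\mathcal D$. The conditional second moment of $X_{s_j}-X_{t'}$ is at most $C(\tau+\tau^2\Lambda^2)\le C\tau$. So this increment has norm at most $C\sqrt\tau$ with conditional probability at least $1/2$. Consequently the conditional density of $V$ is at least $c\tau^{-d/2}$ on $Q$. By Jensen's inequality,
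\[
|u(t,X_t)-g(t',X_{t'})|^2\le C\,\E\big[|u(t,X_t)-\psi_j(V)|^2\ \big|\ (X_s)_{s\le t'}\big].
\]
For $A$ large, the event $\{X_{t'}\notin\mathcal D\}$ has probability at most $\tau^4$. On it $g=0$, and its contribution to the mean square error is at most $2\|u(t,X_t)-\phi_j\|_2^2+C\tau$.

Integrating in time and using \eqref{eq:coarse}, we find $R(g)\le C\tau^\alpha$. Let $g_0$ be the function so constructed under the exact law, and let $R_0$ denote $R$ under that law. The two choices of $t'$ give
\begin{equation}\label{eq:g0}
R_0(g_0)+\cL(g_0)\le C\tau^\alpha .
\end{equation}

\emph{Step 3: estimation.} The class $\cF_\tau$ has $\mathsf p\le C\tau^{-1-d/2}\Lambda^d$ real parameters, each bounded by $C/\tau$. Therefore
\[
\ln\cov(s)\le\mathsf p\ln\Big(1+\frac C{s\tau}\Big),\qquad B^2\le4\tau\sum_j\Theta_j^2\le C\Lambda^7 .
\]
Take $\rho=1/N$ in $\mathfrak C_N$ and note that $\Lambda\le\ln(eN)$. Theorem \ref{thm:oracle}(a), \eqref{eq:pyth} and Step 2 give
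\begin{equation}\label{eq:Rrate}
\E R(\hat u)\le C\big(\tau^\alpha+N^{-1}\tau^{-1-d/2}\ln^{d+8}(eN)\big).
\end{equation}

\emph{Step 4: from $R$ to $\cL$.} A Brownian motion started anywhere in a cube $Q\subset\mathcal D$ lies in $Q$ at any given time in $[0,\tau]$ with probability at least $c$. Over such a time its divergence from the diffusion with the same starting point is at most $C\Lambda^2\tau\le C$. The inequality $\mathbb A(E)\ln(1/\mathbb B(E))\le\KL(\mathbb A\|\mathbb B)+\ln2$ then shows that
\[
\PP(X_{t^+}\in Q\mid X_t=x)\ge c\qquad(x\in Q).
\]
For $f\in\cF_\tau$ the function $f-g_0$ is constant on cells and vanishes off $\mathcal D$. Hence
\[
\cL(f)\le2\cL(g_0)+C\,\E_\PP\int_0^1|(f-g_0)^\sharp_t|^2dt .
\]
By Girsanov's formula, \eqref{eq:holder} and the Burkholder--Davis--Gundy inequality, $\ln(d\PP/d\Sa)$ has norm at most $Ch^{\alpha/2}$ in $L^{6/\alpha}(\PP)$. So $\PP(d\PP/d\Sa>e)\le Ch^3$. Split the last expectation on this event, and use $|f-g_0|\le C/\tau$:
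\[
\E_\PP\int_0^1|(f-g_0)^\sharp_t|^2dt\le2eR(f)+2R_0(g_0)+C\tau^{-2}h^3 .
\]
With \eqref{eq:g0} and $h\le\tau$, this gives $\cL(f)\le C(R(f)+\tau^\alpha)$ for all $f\in\cF_\tau$. The upper bound follows from \eqref{eq:Rrate} and
\[
N^{-2/(2\alpha+d+2)}\le\tau\le h+N^{-2/(2\alpha+d+2)}.
\]
\qed

\subsection{Lower Bound in Theorem \ref{thm:minimax}}

Let $p^\circ(x)=\prod_i\frac12\cosh^{-2}(x_i)$ and $b^\circ=\frac12\nabla\ln p^\circ=-(\tanh x_i)_i$. The diffusion with drift $b^\circ$ and initial density $p^\circ$ is stationary, and its dual drift is $b^\circ$. All our alternatives start from $p^\circ$. This law has exponential tails and Fisher information at most $4d$, so it meets the conditions of $\mathcal M$ for large $M$. It suffices to prove the two terms of the lower bound separately.

\emph{The term in $h$.} Let $e_1$ be the first coordinate vector, and put
\[
\chi(t)=h^{1+\alpha/2}\big(1-\cos(2\pi t/h)\big)e_1,\qquad b^\chi(t,x)=b^\circ(x-\chi(t))+\chi'(t).
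\]
Since $|\chi'|\le2\pi h^{\alpha/2}$ and $|\chi''|\le4\pi^2h^{\alpha/2-1}$, this drift belongs to the model for large $M$, uniformly in $h$. Its solution is the stationary process translated by $\chi$. Both $\chi$ and $\chi'$ vanish on the grid, so $b^\circ$ and $b^\chi$ produce data with the same law under either sampler.

The new dual drift is $b^\circ(x-\chi(t))-\chi'(t)$. As $b^\circ$ is $1$-Lipschitz, its distance from $b^\circ$ in $L^2([0,1]^{1+d})$ is at least $(\sqrt2\pi-2)h^{\alpha/2}$. Both marginal densities are bounded below on this box. So every estimator has risk at least $ch^\alpha$ under one of the two drifts.

\emph{The term in $N$.} Let $\delta=1/\lceil C_1N^{1/(2\alpha+d+2)}\rceil$, with $C_1$ large. Partition $[0,1]\times[0,1]^d$ into $m=\delta^{-d-2}$ cells of duration $\delta^2$ and spatial side $\delta$, with lower corners $(t^l,x^l)$. Fix a nonzero $F\in C_c^\infty((0,1)^{1+d})$. For $\sigma\in\{0,1\}^m$ define
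\[
F^\sigma=\delta^{2+\alpha}\sum_l\sigma_lF\Big(\frac{t-t^l}{\delta^2},\frac{x-x^l}\delta\Big),\qquad p^\sigma=p^\circ+\partial_1F^\sigma,
\]
\[
b^\sigma=\frac{\frac12\nabla p^\sigma-\partial_tF^\sigma e_1}{p^\sigma},\qquad
u^\sigma=\frac{\frac12\nabla p^\sigma+\partial_tF^\sigma e_1}{p^\sigma}.
\]
For small $\delta$, $p^\sigma\ge p^\circ/2$ is a probability density at each time, and equals $p^\circ$ at time zero. It solves $\partial_tp^\sigma=\frac12\Delta p^\sigma-\operatorname{div}(b^\sigma p^\sigma)$. The drift $b^\sigma$ is smooth with bounded derivatives, so $p^\sigma$ is the marginal density of its diffusion, and $u^\sigma$ is the dual drift.

The difference $b^\sigma-b^\circ$, its spatial gradient and its time derivative are bounded by $C_d\delta^\alpha$, $C_d\delta^{\alpha-1}$ and $C_d\delta^{\alpha-2}$ respectively. Hence $(b^\sigma,p^\circ)\in\mathcal M$ when $M\ge M_0(d)$.

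On cell $l$, the function $u^\sigma$ depends only on $\sigma_l$. Switching $\sigma_l$ from $0$ to $1$ changes its first coordinate by
\[
\frac{\delta^\alpha}{p^\circ(x)}\,\big[(\partial_t+\tfrac12\partial_1^2)F\big]\Big(\frac{t-t^l}{\delta^2},\frac{x-x^l}\delta\Big)+O(\delta^{1+\alpha}).
\]
The bracket is not identically zero, as its Fourier transform shows. So the squared $L^2$ separation on the cell is at least $c\delta^{2\alpha+d+2}$.

Let $\sigma^l$ be $\sigma$ with coordinate $l$ switched, and let $\Sa_\sigma$ be the sampling law for $b^\sigma$. The densities are bounded below on the box. Summing the two point testing bound over cells, as in Assouad's lemma, gives
\[
\max_\sigma\E_\sigma\cL(\tilde u)\ge c\,\delta^{2\alpha+d+2}\,2^{-m}\sum_\sigma\sum_{l=1}^m\Big(1-\mathrm{TV}\big(\Sa_\sigma^{\otimes N},\Sa_{\sigma^l}^{\otimes N}\big)\Big).
\]
The differences $b^\sigma-b^{\sigma^l}$ have disjoint supports and size at most $C\delta^\alpha$. For either sampler, Girsanov's formula therefore gives $\sum_l\KL(\Sa_\sigma\|\Sa_{\sigma^l})\le C\delta^{2\alpha}$. By the inequalities of Pinsker and Jensen, the average over $l$ of the total variation distances is at most $(CN\delta^{2\alpha+d+2})^{1/2}$. This is at most $1/2$ for $C_1$ large. The risk is thus at least $c\delta^{2\alpha}\ge c'N^{-2\alpha/(2\alpha+d+2)}$. \qed

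\end{document}
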